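# LoRA with Dropout Is Private by Design: Statistically at Low Precision, Computationally at High Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank adaptation (LoRA) passes the input of a layer through a random matrix $\mathbf A$ of rank $r$. It has been proposed that this randomness makes fine-tuning differentially private without added noise. In the idealized model of LoRA studied so far, that is false. We show that it becomes true once two ordinary features of training are included: dropout on the adapter's input, and rounding of gradients to $w$ bits.

Consider an adapter of input width $m$ with frozen $\mathbf A$, trained for $E$ epochs on $N$ records, where $\mathbf A$ and all gradients are public. Under a nondegeneracy condition on the data, privacy is governed by the product $rw$. Up to logarithmic factors, if $rw\lesssim m$, training is differentially private with $\epsilon$ of order $\sqrt{rE/N}$, and this rate is tight. If $m\ll rw\le m^{2-\gamma}$, differential privacy fails, but the same $\epsilon$ holds against every polynomial-time attacker, assuming that learning with errors is hard. If $rw\ge m^2$, a polynomial-time attack succeeds.

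## 1. Introduction

Large pretrained models are usually adapted to new data by training a few extra parameters. LoRA (E. Hu et al., 2022) adds a product $\mathbf B\mathbf A$ to a frozen weight matrix, where $\mathbf A\in\mathbb R^{r\times m}$ starts as a Gaussian matrix and $\mathbf B\in\mathbb R^{n\times r}$ starts at zero. A common variant also freezes $\mathbf A$ (Zhang et al., 2023), so the adapter sees only a random sketch of its input.

Fine-tuning data are often sensitive. The standard way to obtain differential privacy (DP) is to add noise to the gradients (Abadi et al., 2016), which costs accuracy. Malekmohammadi and Farnadi (2024) proposed that LoRA with frozen $\mathbf A$ needs no such noise, and that a smaller rank gives more privacy. Their argument treats the merged update $(\mathcal G\mathbf A^\top)\mathbf A$ as a post-processing of the sketched gradient $\mathcal G\mathbf A^\top$, but the last factor reuses the secret randomness. Y. Hu et al. (2026) showed that this mechanism is not DP for matrix-valued gradients. The motivating question remains:

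> *Does a form of LoRA in ordinary use protect its training data without added noise, and what does the rank have to do with it?*

We give a positive answer, based on a different source of randomness. LoRA is commonly trained with dropout on the adapter's input. The sketch of a dropped-out input is a random subset sum of $m$ vectors in $\mathbb R^r$. The dropout mask has order $m$ bits of entropy, while the sketch at precision $2^{-w}$ has order $rw$ bits. When $rw\ll m$, the possible sums fill space and behave like Gaussian noise. When $rw\gg m$, the sketch determines the mask, but finding the mask is a lattice problem. This leads to three regimes, stated here up to logarithmic factors.

| Rank × precision | Unbounded attacker | Polynomial-time attacker |
|---|---|---|
| $rw\lesssim m$ | private | private |
| $m\ll rw\le m^{2-\gamma}$ | attack succeeds | private, assuming LWE |
| $rw\ge m^2$ | attack succeeds | attack succeeds |

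Our contributions are the following.

- We prove that the sketch turns dropout into noise with a Gaussian component, down to exponentially small scales (Lemma 5.1). For efficient observers, this persists at far smaller scales (Lemma 5.2).
- We prove privacy for the whole training run, with $\mathbf A$ public, nonconvex losses and an arbitrary optimizer with bounded iterates (Theorem 6.2).
- We remove the eigenvalue condition for logistic heads (Corollary 6.3). We also cover any number of adapted layers when the sketches are redrawn (Corollary 6.4).
- We give attacks showing that both thresholds and the rate $\sqrt{rE/N}$ are nearly tight (Theorem 7.1).

## 2. Related Work

A secret Gaussian sketch is DP under an eigenvalue condition (Blocki et al., 2012; Sheffet, 2019; Lev et al., 2025). Y. Hu et al. (2026) prove a noise-free guarantee for one vector-valued query multiplied by a secret $\mathbf A^\top\mathbf A$. For matrix-valued queries, their guarantees require added noise. Here the sketch is public, the gradients are matrices, and one sketch serves every step.

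Jain et al. (2015) used dropout for private convex learning. Their conditions require every input coordinate to carry enough mass across the dataset. The sketch removes this requirement, since it mixes a rare feature with the noise from all the others. Wang and Manning (2013) approximated dropout by Gaussian noise to speed up training. The approximate normality of random projections is classical (Diaconis and Freedman, 1984), and our second-moment calculation follows Reeves (2017). Privacy needs much smaller errors than a central limit theorem provides.

Computational DP is due to Mironov et al. (2009). We know of no earlier example of an existing training method, run with truly random coins, that is private against efficient attackers but not against unbounded ones. Our reduction adapts three ideas:

- lossy LWE matrices (Goldwasser et al., 2010; Micciancio and Peikert, 2013);
- the digit expansion of subset sum (Lyubashevsky et al., 2010);
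- the search-to-decision method of Impagliazzo and Naor (1996).

Gupte et al. (2024) base other Gaussian regression problems on lattices. Our lattice attack follows Lagarias and Odlyzko (1985) and Gamarnik and Zadik (2018).

## 3. Preliminaries

**Basic notation.** The dataset has $N$ records. Training has $T$ steps with expected batch size $b$, and $E=Tb/N$. We write $\|\cdot\|$ for Euclidean and operator norms. Gradients in $\mathbb R^{n\times r}$ are treated as vectors with the Frobenius norm. The density of $\mathcal N(0,v\mathbb I_r)$ is $\phi_v$, and $e$ denotes a fresh standard Gaussian vector in $\mathbb R^r$. Total variation distance is written TV.

The constants $c,C>0$ may change from line to line. They depend only on $p$, $\theta$ and an upper bound on $\rho$, all defined in Section 4. Throughout, $L$ is an integer with

$$L\ge C\log(2mnNT),\qquad r^2L^3\le cm. \tag{1}$$

**Differential privacy.** Two datasets are neighbors if one record is replaced.

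**Definition 3.1** (after Dwork et al., 2006). A mechanism $\mathcal M$ is *$(\epsilon,\delta)$-DP at $\mathcal D$* if, for every neighbor $\mathcal D'$ and every event $O$,

$$\Pr[\mathcal M(\mathcal D)\in O]\le e^\epsilon\Pr[\mathcal M(\mathcal D')\in O]+\delta,$$

and the same holds with the datasets exchanged. It is *computationally $\epsilon$-DP at $\mathcal D$* if these inequalities hold, with $\delta$ negligible in $m$, for events decided by polynomial-size circuits.

**Computational conventions.** In computational statements, $m\to\infty$, the numbers $n,N,T,w$ are at most polynomial in $m$, and $L=\lceil\log^2m\rceil$. Gradients and optimizer steps are computable by polynomial-size circuits. Circuits receive real numbers to any polynomial number of bits. The real operations in our reductions are carried out at a higher polynomial precision, with negligible error.

We use learning with errors (LWE) with subexponential modulus (Regev, 2009), in the normal form of Applebaum et al. (2009).

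**Assumption 3.2** (LWE). Fix any $\gamma\in(0,1)$. Let $Q=2^{\lfloor k^{1-\gamma}\rfloor}$, let $\mathbf P\in\mathbb Z_Q^{k\times k}$ be uniform, and let $x,y\in\mathbb Z^k$ have independent discrete Gaussian entries of width $k$. Polynomial-size circuits distinguish $(\mathbf P,\mathbf Px+y \bmod Q)$ from uniform with only negligible advantage.

## 4. Dynamics of LoRA with dropout

We adapt one layer of a frozen network. A record is a pair $(x,\ell)$. The vector $x\in\mathbb R^m$ is the input of the layer, and $\|x\|\le1$. The function $\ell:\mathbb R^n\to\mathbb R$ is the loss as a function of the adapter's output, so it includes the frozen path, all later layers and the label. We assume that $\ell$ is $C^3$, with first, second and third derivatives bounded in operator norm by $1$, $\beta$ and $\beta^2$.

The frozen matrix $\mathbf A$ has independent $\mathcal N(0,1/r)$ entries, drawn independently of the data. At step $t$, each record joins the batch $\mathcal B^t$ independently with probability $b/N$. It also receives a fresh mask $\xi_i^t\in\{0,1\}^m$, whose entries vanish independently with probability $p\in(0,1/2]$. The sketch and the batch gradient with respect to $\mathbf B$ are

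$$z_i^t=\frac{\mathbf A(\xi_i^t\circ x_i)}{1-p},\qquad \mathbf G^t=\sum_{i\in\mathcal B^t}F_i(z_i^t),\qquad F_i(z)=\nabla\ell_i(\mathbf B^tz)\,z^\top .$$

Each entry of $\mathbf G^t$ is rounded to the nearest multiple of $2^{-w}$, where $w\ge0$, giving $\hat{\mathbf G}^t$. The iterate $\mathbf B^t$ may be any function of the earlier rounded gradients with $\|\mathbf B^t\|\le R$. Projected SGD and projected Adam are examples. We put $\rho=\beta R$.

The mechanism releases $\mathbf A$ and every $\hat{\mathbf G}^t$, and hence every checkpoint. Only the masks and batches are secret.

Given the mask, a sketch $z$ is centered Gaussian with covariance at most $(4/r)\mathbb I_r$. We can therefore fix $Z=C\sqrt L\ge 1$ such that

$$\mathbb E\big[(1+\|z\|^2)\mathbf 1\{\|z\|>Z\}\big]\le2^{-L}. \tag{2}$$

Let $J_i(z)$ be the Jacobian of $F_i$. Its adjoint acts on $\Theta\in\mathbb R^{n\times r}$ by

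$$J_i(z)^\top\Theta=\Theta^\top\nabla\ell_i(\mathbf Bz)+\mathbf B^\top\nabla^2\ell_i(\mathbf Bz)\,\Theta z. \tag{3}$$

Thus $\|J_i(z)\|\le1+\rho\|z\|$. On the ball $\|z\|\le3Z$, the first and second derivatives of $F_i$ are bounded by $K_1=1+3\rho Z$ and $K_2=2\rho+3\rho^2Z$.

Some condition on the data is unavoidable: if all other records have zero loss, the gradient exposes the remaining record.

**Definition 4.1.** Fix $\theta\in(0,1]$. A record is *spread* if at least $\theta m$ coordinates of its input satisfy $x_j^2\ge\theta/m$. A dataset is *$\lambda$-admissible* if, with probability at least $1-2^{-L/2}$ over $\mathbf A$,

$$\frac1N\sum_{i\text{ spread}}\mathbb E\big[J_i(z_i)J_i(z_i)^\top\,\big|\,\mathbf A\big]\succeq\lambda\,\mathbb I\qquad\text{for all }\|\mathbf B\|\le R. \tag{4}$$

At $\mathbf B=0$, this is an eigenvalue condition on the back-propagated vectors $\nabla\ell_i(0)\in\mathbb R^n$, and it forces $\lambda\le 1/n$. The inputs may all be equal. The condition holds in the following two cases.

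**Proposition 4.2.**

(a) Suppose $\frac1N\sum_{i\text{ spread}}\nabla\ell_i(0)\nabla\ell_i(0)^\top\succeq\lambda_0\mathbb I_n$ and $\rho\le c\sqrt{\lambda_0/L}$. Then the dataset is $(\lambda_0/4)$-admissible.

(b) Let $n=1$, $r\ge L$, and let $R$ be any constant. Suppose every record is spread and has a logistic loss $\ell(h)=\log(1+e^{-y(h_0+h)})$, with its own label $y=\pm1$ and pretrained logit $|h_0|\le R$. Then the dataset is $(c/r)$-admissible.

## 5. The sketch turns dropout into Gaussian noise

We first isolate a subset sum inside the sketch of a spread input $x$. At least $\theta m/2$ coordinates have $x_j^2\in[\theta/m,2/(\theta m)]$. Hence some $m_0\ge cm$ coordinates have $x_j^2\in[a,2a]$ for a single $a\ge\theta/m$.

Generate the mask by declaring each coordinate *fair* with probability $2p$. Fair coordinates get a uniform bit, and the others get $1$. Except with probability $2^{-L}$, at least $d=\lfloor pm_0\rfloor$ of the $m_0$ coordinates are fair. Select the first $d$ of them, and condition on this selection and on all other mask bits. Then

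$$z=z^{\rm rest}+c_x\mathbf Vs,\qquad c_x=\frac{\sqrt{a/r}}{2(1-p)}\le 1. \tag{5}$$

Here $z^{\rm rest}$ is a function of $\mathbf A$, and $s\in\{\pm1\}^d$ is uniform. The columns of $\mathbf V$ are the vectors $\sqrt{r/a}\,x_j\mathbf A_{:,j}$ for the selected coordinates $j$. They are independent with laws $\mathcal N(0,\omega_j^2\mathbb I_r)$, where $\omega_j^2\in[1,2]$. The next two lemmas concern any such pair $(\mathbf V,s)$.

**Lemma 5.1.** Let $0<\tau\le1$ and $d\ge C\big(r^2L^3+rL\log(d/\tau)\big)$. There are probability measures $\nu_{\mathbf V}$ such that

$$\mathbb E_{\mathbf V}\,\mathrm{TV}\big(\mathrm{Law}(\mathbf Vs+\tau e\mid\mathbf V),\ \nu_{\mathbf V}*\phi_{d/16}\big)\le2^{-L}.$$

The perturbation $\tau e$ is only a device of the analysis. It may be exponentially small, and later it is absorbed by the rounding. In contrast, the Gaussian component carries a constant fraction of the whole variance.

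By (5), there is $\sigma^2=c/r\le 1$ with the following property. Whenever $rL\log(m/\tau)\le cm$, every spread input has measures $\nu_{x,\mathbf A}$ with

$$\mathbb E_{\mathbf A}\,\mathrm{TV}\big(\mathrm{Law}(z+c_x\tau e\mid\mathbf A),\ \nu_{x,\mathbf A}*\phi_{\sigma^2}\big)\le2^{1-L}. \tag{6}$$

No such statement can hold when $r\log(1/\tau)\gg d$, because there are only $2^d$ subset sums. An efficient observer cannot detect this failure.

**Lemma 5.2.** Assume LWE and fix $\gamma\in(0,1)$. Let $L=\Theta(\log^2d)$, $d\ge Cr^2L^3$ and $\tau=2^{-L}$. If $0<\eta\le\tau$ and $r\log_2(1/\eta)\le d^{2-\gamma}$, then $(\mathbf V,\mathbf Vs+\eta e)$ and $(\mathbf V,\mathbf Vs+\tau e)$ are computationally indistinguishable.

**Sketch of the proofs.** For Lemma 5.1, we cut the sum into blocks, most of which are close to Gaussian in $\chi^2$ distance. We divide a Gaussian out of their convolution, and hypercontractivity shows that the quotient is almost nonnegative. For Lemma 5.2, we replace the low-order digits of $\mathbf V$ by LWE samples. Then $\mathbf Vs$ takes too few values to determine $s$, so recovering $s$ is hard. Lemma 5.1 lets us turn any distinguisher into a recovery algorithm. Full proofs are in Appendix B.

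## 6. LoRA with dropout provides DP

The gradient is a nonlinear function of the sketches, because the mask also enters the forward pass. The following lemma handles this dependence.

**Lemma 6.1.** Let $z_i\sim\mathcal N(a_i,\sigma^2\mathbb I_r)$, $1\le i\le M$, be independent, with $\sigma\le1$. Let the maps $F_i$ be $C^2$, with second derivatives bounded by $K_2$ on the ball of radius $3Z$. Put $S=\sum_iF_i(z_i)$, and let $J$ be its Jacobian in $(z_1,\dots,z_M)$. Fix $\alpha>0$, and let $\pi$ be the probability that $\lambda_{\min}(JJ^\top)<4\alpha^2$ or $\max_i\|z_i\|>2Z$. Then for every vector $\Delta$ and Borel set $O$,

$$\Pr[S+\Delta\in O]\le e^{2\mu L}\big(\Pr[S\in O]+\pi+2e^{-L}\big),\qquad \mu=\frac{\|\Delta\|}{\alpha}\Big(\frac1\sigma+\frac{3K_2\sqrt{Mr}}{\alpha}\Big).$$

We can now state the main result.

**Theorem 6.2.** Assume (1). Let $\mathcal D$ be $\lambda$-admissible, and put $\kappa=\lambda^{-1/2}+\rho/\lambda$. Suppose that

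$$b\ge CL^4\kappa^2r\qquad\text{and}\qquad \epsilon:=CL^{5/2}\,\kappa\sqrt{\frac{rE}{N}}\le1 .$$

1. If $rw\le cm/L$, the mechanism of Section 4 is $(\epsilon,2^{-L/4})$-DP at $\mathcal D$.
2. If $rw\le m^{2-\gamma}$ for a constant $\gamma>0$, and LWE holds, the mechanism is computationally $\epsilon$-DP at $\mathcal D$.

The replaced record and its replacement need not be spread, so the theorem covers adversarially designed records. In the setting of Proposition 4.2(a), the guarantee is $\epsilon=\tilde O\big(\sqrt{rE/(\lambda_0N)}\big)$. When $\lambda_0$ has order $1/n$, this says that $\epsilon^2$ is, up to logarithms, the number of trainable parameters times the number of epochs, divided by the number of records.

**Sketch of the proof.** We perturb the sketches by noise too small to change any rounded gradient. In part 2, Lemma 5.2 lets us raise this noise to level $2^{-L}$. By (6), every spread record then contributes a Gaussian of variance $c/r$. Lemma 6.1 shows that these contributions hide any one record, and subsampling and composition give the bound.

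Combining the theorem with Proposition 4.2(b) gives DP in its usual worst-case form.

**Corollary 6.3.** For logistic records as in Proposition 4.2(b), both parts of Theorem 6.2 hold at *every* dataset, provided $b\ge CL^4r^3$ and $\epsilon:=CL^{5/2}\sqrt{r^3E/N}\le1$.

Now consider $\Lambda$ adapted layers that are restarted after every step, in the manner of ReLoRA (Lialin et al., 2024). Each step draws fresh sketches and masks, sets every $\mathbf B$ to zero, and publishes the sketches and rounded gradients. The weights are then updated by any rule applied to the published values. Let $x_{il}$ and $u_{il}$ be the input and the back-propagated vector of record $i$ at layer $l$.

**Corollary 6.4.** Suppose that inputs and back-propagated vectors always have norm at most $1$. Suppose also that, at all weights the rule can produce and in every layer $l$, the dataset $\mathcal D$ satisfies

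$$\frac1N\sum_{i:\ x_{il}\text{ spread}}u_{il}u_{il}^\top\succeq\lambda\mathbb I_n .$$

Then part 1 of Theorem 6.2 holds with $\kappa=\sqrt{\Lambda/\lambda}$ and $L\ge C\log(2mnNT\Lambda)$. No smoothness is required.

## 7. Membership inference attacks

We next show that the thresholds and the rate in Theorem 6.2 are nearly tight.

**Theorem 7.1.** Assume (1). Let $m$ be even and large, let $N,T$ be at most polynomial in $m$, and let $E\ge1$. Each statement below holds for some $1$-admissible dataset $\mathcal D$ with linear losses, so that $\kappa=1$, and some neighbor $\mathcal D'$.

1. If $rw\ge Cm\log(mN)$, some test accepts with probability at most $2^{-m}$ on $\mathcal D$ and at least $1-e^{-E}-2^{1-m}$ on $\mathcal D'$.
2. If $rw\ge m^2$, a polynomial-time test does the same.
3. If $w\ge\log_2(4Tr)$, a polynomial-time test has advantage at least $c\min\{1,\sqrt{rE/N}\}$.

Part 1 rules out even $(m/2,1/2)$-DP. A guarantee with $\epsilon\le1$ limits the advantage to $2\epsilon+\delta$, so part 3 matches the rate of Theorem 6.2 up to logarithms.

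**Both ingredients are needed.** Without dropout, the gradients in the first example of Appendix B.7 are integer multiples of one known vector, and their parity reveals the record. Without the sketch, the gradient has a column for each input coordinate. A record with a coordinate that no other record uses is then visible despite dropout. The gradient with respect to a trainable $\mathbf A$ has the same weakness.

## 8. Conclusion

The sketch in LoRA need not be secret to be useful for privacy. It compresses the dropout mask into noise that is Gaussian for all observers when $rw\lesssim m$, and for efficient observers almost up to $rw=m^2$. A smaller rank both lowers $\epsilon$ and widens these ranges.

The results have limits. The rank must be below roughly $\sqrt m$, and each record supplies one input vector per layer. Arithmetic before the final rounding is exact. We have not optimized constants or logarithms, so the bounds are not numerical certificates for present-day models. Finally, with frozen sketches we treat one adapted layer, because the inputs of later adapted layers come to depend on their own sketches. That case remains open.

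## References

- Abadi, M., et al. (2016). Deep learning with differential privacy. *CCS*.
- Applebaum, B., Cash, D., Peikert, C., Sahai, A. (2009). Fast cryptographic primitives and circular-secure encryption based on hard learning problems. *CRYPTO*.
- Babai, L. (1986). On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica*.
- Blocki, J., Blum, A., Datta, A., Sheffet, O. (2012). The Johnson–Lindenstrauss transform itself preserves differential privacy. *FOCS*.
- Diaconis, P., Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.*
- Dwork, C., Kenthapadi, K., McSherry, F., Mironov, I., Naor, M. (2006). Our data, ourselves. *EUROCRYPT*.
- Dwork, C., Rothblum, G., Vadhan, S. (2010). Boosting and differential privacy. *FOCS*.
- Gamarnik, D., Zadik, I. (2018). High dimensional linear regression using lattice basis reduction. arXiv:1803.06716.
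- Goldreich, O., Levin, L. (1989). A hard-core predicate for all one-way functions. *STOC*.
- Goldwasser, S., Kalai, Y., Peikert, C., Vaikuntanathan, V. (2010). Robustness of the learning with errors assumption. *ICS*.
- Gupte, A., Vafa, N., Vaikuntanathan, V. (2024). Sparse linear regression and lattice problems. arXiv:2402.14645.
- Hu, E., et al. (2022). LoRA: Low-rank adaptation of large language models. *ICLR*.
- Hu, Y., Düngler, J., Schölkopf, B., Sanyal, A. (2026). LoRA and privacy: When random projections help (and when they don't). arXiv:2601.21719.
- Impagliazzo, R., Naor, M. (1996). Efficient cryptographic schemes provably as secure as subset sum. *J. Cryptology*.
- Jain, P., Kulkarni, V., Thakurta, A., Williams, O. (2015). To drop or not to drop. arXiv:1503.02031.
- Lagarias, J., Odlyzko, A. (1985). Solving low-density subset sum problems. *J. ACM*.
- Lev, O., et al. (2025). The Gaussian mixing mechanism: Rényi differential privacy via Gaussian sketches.
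- Lialin, V., et al. (2024). ReLoRA: High-rank training through low-rank updates. *ICLR*.
- Lyubashevsky, V., Palacio, A., Segev, G. (2010). Public-key cryptographic primitives provably as secure as subset sum. *TCC*.
- Malekmohammadi, S., Farnadi, G. (2024). LoRA provides differential privacy by design via random sketching. arXiv:2409.17538.
- Micciancio, D., Peikert, C. (2013). Hardness of SIS and LWE with small parameters. *CRYPTO*.
- Mironov, I., Pandey, O., Reingold, O., Vadhan, S. (2009). Computational differential privacy. *CRYPTO*.
- Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.*
- Reeves, G. (2017). Conditional central limit theorems for Gaussian projections. arXiv:1612.09252.
- Regev, O. (2009). On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*.
- Sheffet, O. (2019). Old techniques in differentially private linear regression. *ALT*.
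- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Üstünel, A., Zakai, M. (2000). *Transformation of Measure on Wiener Space*. Springer.
- Wang, S., Manning, C. (2013). Fast dropout training. *ICML*.
- Zhang, L., et al. (2023). LoRA-FA: Memory-efficient low-rank adaptation for large language models fine-tuning.

# Appendix

## A. Useful results

**Theorem A.1** (hypercontractivity; Nelson, 1973). Let $X\sim\phi_v$ and $X'\sim\phi_{v'}$ be independent. If $1\le q\le1+(v+v')/v$, then $\|\mathbb E[h(X)\mid X+X']\|_{L^q}\le\|h(X)\|_{L^2}$.

**Theorem A.2** (Goldreich and Levin, 1989). For $s\in\{\pm1\}^d$ and $u\in\{0,1\}^d$, put $\chi_s(u)=\prod_{j:u_j=1}s_j$. Given access to a randomized function $\Psi:\{0,1\}^d\to[-1,1]$, one can compute in time $\mathrm{poly}(d,1/\alpha)$ a list that, with probability at least $1/2$, contains every $s$ with $|\mathbb E\,\Psi(u)\chi_s(u)|\ge\alpha$ for uniform $u$.

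**Theorem A.3** (Tropp, 2012). Let $X_i$ be independent $k\times k$ matrices with $0\preceq X_i\preceq K\mathbb I$ and $\sum_i\mathbb EX_i\succeq\mu\mathbb I$. Then $\Pr[\lambda_{\min}(\sum_iX_i)\le\mu/2]\le ke^{-\mu/(8K)}$.

**Theorem A.4** (Dwork et al., 2010). The adaptive composition of $T$ steps that are each $(\epsilon',\delta')$-DP is $\big(\epsilon'\sqrt{2TL}+T\epsilon'(e^{\epsilon'}-1),\ T\delta'+e^{-L}\big)$-DP. This holds separately for each pair of neighbors.

**Theorem A.5** (Babai, 1986). Given an integer lattice of rank $m$ and a rational target, one can find in polynomial time a lattice point whose distance to the target is at most $2^{m/2}$ times the minimum.

## B. Proofs

### B.1 Proof of Lemma 5.1

**One block.** Take $8L$ disjoint blocks $I$, each with $d_0=\lfloor d/(8L)\rfloor$ coordinates. Split $\tau e$ into $8L$ independent parts of equal variance, and let $Y_I$ be $\mathbf V_Is_I$ plus one part. Put

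$$v_I=\sum_{j\in I}\omega_j^2+\frac{\tau^2}{8L}\in[d_0,3d_0].$$

Write the density of $Y_I$ given $\mathbf V$ as $\phi_{v_I}(1+h_I)$, and let $\|h_I\|$ be the norm in $L^2(\phi_{v_I})$.

Take two copies of $Y_I$ with the same $\mathbf V$, independent noise and independent signs $s,s'$. Given the signs, their $r$ pairs of coordinates are independent bivariate Gaussians with variance $v_I$ and correlation

$$\varrho=\frac1{v_I}\sum_{j\in I}\omega_j^2s_js_j'.$$

The mean of the squared conditional density at $y$ is the joint density of the two copies at $(y,y)$. For one standardized coordinate, dividing by the Gaussian density and integrating gives

$$\int\frac{1}{\sqrt{2\pi(1-\varrho^2)}}\exp\Big(-\frac{y^2}{2}\cdot\frac{1-\varrho}{1+\varrho}\Big)dy=\frac1{1-\varrho}.$$

Hence $1+\mathbb E\|h_I\|^2=\mathbb E(1-\varrho)^{-r}$.

The variable $\varrho$ is symmetric. Hoeffding's inequality gives $\Pr[|\varrho|>t]\le2e^{-d_0t^2/4}$, and we always have $1-\varrho\ge\tau^2/(3d)$. For $|\varrho|\le1/2$, Taylor's theorem gives $(1-\varrho)^{-r}\le1+r\varrho+r^2\varrho^2e^{6r|\varrho|}$. Since $d_0\ge r^2$,

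$$\mathbb E\|h_I\|^2\le\frac{Cr^2}{d_0}+2e^{-d_0/16}\Big(\frac{3d}{\tau^2}\Big)^r\le\frac1{16\,(16L)^2},$$

where the last step uses the hypothesis on $d$.

Call a block *good* if $\|h_I\|\le1/(16L)$. Blocks are good independently, each with probability at least $15/16$. So there are $4L$ good blocks, except with probability $2^{8L}16^{-4L}=2^{-8L}$.

**Extracting a Gaussian.** Fix such a $\mathbf V$. It suffices to treat the sum over the first $4L$ good blocks, because the remaining independent terms can be absorbed into $\nu_{\mathbf V}$. Let $f$ be the density of this sum, and let $v\ge4Ld_0$ be the sum of the corresponding $v_I$.

For a set $U$ of these blocks, put $v_U=\sum_{I\in U}v_I$, and let $f_U$ be the convolution of the functions $\phi_{v_I}h_I$ over $I\in U$. We interpret $f_\emptyset$ and $\phi_0$ as the unit mass at zero. Then

$$f=\sum_Uf_U*\phi_{v-v_U}.$$

For nonempty $U$, we have $\int f_U=0$ and $f_U=\phi_{v_U}h_U$. Here $h_U$ is the conditional expectation of $\prod_{I\in U}h_I(X_I)$ given $\sum_{I\in U}X_I$, for independent $X_I\sim\phi_{v_I}$. Thus $\|f_U\|_1\le\|h_U\|\le(16L)^{-|U|}$. Note also that $\binom{4L}{k}(16L)^{-k}\le4^{-k}$.

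Put $v_*=v-Ld_0\ge3Ld_0$. If $|U|=k\le L$, then $v_U/v_*\le k/L$. We may therefore define

$$g=\sum_{|U|\le L}f_U*\phi_{v_*-v_U}=\phi_{v_*}\Big(1+\sum_{k=1}^LR_k\Big),$$

where $R_k$ collects the sets of size $k$. We have $\int g=1$ and $\|f-g*\phi_{Ld_0}\|_1\le\sum_{k>L}4^{-k}=4^{-L}/3$.

By Theorem A.1, the norm of $R_k$ in $L^{1+L/k}(\phi_{v_*})$ is at most $4^{-k}$. Taking expectations under $\phi_{v_*}$, the negative part of $g$ satisfies

$$\|g_-\|_1\le\sum_{k=1}^L\mathbb E\big(|R_k|-2^{-k}\big)_+\le\sum_{k=1}^L2^L\,\mathbb E|R_k|^{1+L/k}\le\sum_{k=1}^L2^{-L}4^{-k}\le\frac{2^{-L}}3.$$

The probability density $\nu=g_+/\|g_+\|_1$ satisfies $\|g-\nu\|_1\le2\|g_-\|_1$. Adding the errors, the expected TV distance is at most $4^{-L}/6+2^{-L}/3+2^{-8L}\le2^{-L}$. Finally, $Ld_0\ge d/16$, and the excess variance can be absorbed into $\nu_{\mathbf V}$. ∎

### B.2 Proof of Lemma 5.2

**Step 1: recovering $s$ is hard.** We show that no polynomial-size circuit finds $s$ from $(\mathbf V,\mathbf Vs+\eta e)$ with non-negligible probability. Put

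$$k=\lfloor d/\log^2d\rfloor,\qquad Q=2^{\lfloor k^{1-\gamma/2}\rfloor},\qquad D=\lfloor k/r\rfloor .$$

For large $d$, we have $rD\log_2Q\ge d^{2-\gamma}$, so $Q^{-D}\le\eta$. We change the experiment three times.

First, write $\mathbf V=\tau(\mathbf H+\mathbf U)$, where $\mathbf H$ is an integer matrix and $\mathbf U$ has entries in $[0,1)$. Replace $\mathbf U$ by a uniform matrix independent of $\mathbf H$. Averaging the density of an entry over intervals of length $\tau$ changes it by $O(\tau)$ in $L^1$. So this change costs $O(rd\tau)$ in TV, which is negligible.

Second, let $\bar{\mathbf U}$ keep the first $D$ base-$Q$ digits of each entry of $\mathbf U$, and put $\bar{\mathbf V}=\tau(\mathbf H+\bar{\mathbf U})$. Give the circuit $(\mathbf V,\bar{\mathbf V}s+\eta e)$. Since $\|\mathbf Vs-\bar{\mathbf V}s\|\le\tau\eta d\sqrt r$, this costs at most $\tau d\sqrt r$ in TV.

Third, stack the retained digits into a uniform matrix $\mathbf M\in\{0,\dots,Q-1\}^{rD\times d}$. Replace it by the first $rD$ rows of $\mathbf P\mathbf X+\mathbf Y\bmod Q$, where $\mathbf P$ is uniform and $\mathbf X,\mathbf Y\in\mathbb Z^{k\times d}$ have discrete Gaussian entries of width $k$. The rest of the experiment, including the choice of $s$, can be simulated efficiently from $\mathbf M$. By LWE and a hybrid argument over the columns, the success probability changes negligibly.

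In the last experiment, fix everything except $s$. Except with negligible probability, the entries of $\mathbf H$ are at most $d/\tau$ in absolute value, and those of $\mathbf X,\mathbf Y$ are at most $k^2$. The vector $\bar{\mathbf V}s$ is determined by the integer vectors $\mathbf Hs$ and $\mathbf Ms$. In turn, $\mathbf Ms$ is determined by $\mathbf Xs$, $\mathbf Ys$ and $\lfloor\mathbf Ms/Q\rfloor\in[-d,d]^{rD}$.

So the circuit's input takes at most $2^{O(rL+k\log d)}=2^{o(d)}$ values as $s$ varies. The circuit is therefore correct with probability at most $2^{o(d)-d}$.

**Step 2: a distinguisher recovers $s$.** Let $\mathcal A$ be a polynomial-size distinguisher, and put $P(t)=\Pr[\mathcal A(\mathbf V,\mathbf Vs+te)=1]$. We may assume that $\mathcal A$ first multiplies the columns of $\mathbf V$ by independent random signs. This preserves $P(t)$, and makes the acceptance probability equal to $P(t)$ for every fixed $s$.

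Let $\tau\le t\le3d\tau$. Noise of level $t$ is noise of level $\tau$ plus an independent vector of expected norm at most $3d\tau\sqrt r$. Adding this vector changes $\nu_{\mathbf V}*\phi_{d/16}$ negligibly in TV. By Lemma 5.1,

$$|P(t)-P(\tau)|\text{ is negligible, uniformly for }t\in[\tau,3d\tau]. \tag{7}$$

Given $\mathbf V$, $y=\mathbf Vs+\eta e$ and a query $u\in\{0,1\}^d$, draw $g\sim\mathcal N(0,\mathbb I_r)$ and a uniform $j\in\{0,\dots,d\}$. With $|u|$ the number of ones in $u$, set

$$\mathbf V'=\mathbf V+\tau gu^\top,\qquad y'=y+\tau(|u|-2j)g,\qquad \Psi(u)=(-1)^j\big(\mathcal A(\mathbf V',y')-\mathcal A_0\big).$$

Here $\mathcal A_0$ is the output of $\mathcal A$ on a fresh sample with noise level $\tau$.

Let $j^*$ count the indices $i$ with $u_i=1$ and $s_i=-1$. Then $\chi_s(u)=(-1)^{j^*}$ and $\langle u,s\rangle=|u|-2j^*$, so

$$y'=\mathbf V's+2\tau(j^*-j)g+\eta e .$$

Given $s,u,j,g,e$, the law of $\mathbf V'$ is within $\tau\|g\|\sqrt d$ of the law of $\mathbf V$ in TV. Hence, given $s,u,j$, the distinguisher accepts $(\mathbf V',y')$ with probability $P\big(\sqrt{\eta^2+4\tau^2(j^*-j)^2}\big)$, up to a negligible error. By (7), only $j=j^*$ contributes to the correlation:

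$$\mathbb E\,\Psi(u)\chi_s(u)=\frac{P(\eta)-P(\tau)}{d+1}+\text{negligible}.$$

Suppose $|P(\eta)-P(\tau)|$ is not negligible. Then, for infinitely many $d$, this expectation has absolute value at least $2\alpha$, where $\alpha=1/\mathrm{poly}(d)$. With probability at least $\alpha$ over $(\mathbf V,s,e)$, the conditional expectation has absolute value at least $\alpha$. A random element of the list from Theorem A.2 then equals $s$ with inverse-polynomial probability. This contradicts Step 1. ∎

### B.3 Proof of Lemma 6.1

We use Gaussian integration by parts, as in Malliavin calculus. The exponential bound (8) is a standard change-of-variables argument (Üstünel and Zakai, 2000). Assume $\Delta\ne0$.

**A vector field that shifts $S$.** On the convex set $\{\max_i\|z_i\|\le3Z\}$, Cauchy–Schwarz gives $\|J(z)-J(z')\|\le K_2\|z-z'\|$. So $\varsigma(z)=\lambda_{\min}(JJ^\top)^{1/2}$ is $K_2$-Lipschitz there. Writing $[\cdot]$ for clipping to $[0,1]$, define

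$$\chi(z)=\big[\varsigma(z)/\alpha-1\big]\cdot\big[3-\max_i\|z_i\|/Z\big].$$

This function is Lipschitz with compact support, and $\|\nabla\chi\|\le K_2/\alpha+1$ almost everywhere. It equals $1$ outside an event of probability $\pi$.

Where $\chi>0$, put $\vartheta=(JJ^\top)^{-1}\Delta$ and $Y=J^\top\vartheta$. Then $JY=\Delta$, $\|Y\|\le\|\Delta\|/\alpha$ and $\|\vartheta\|\le\|\Delta\|/\alpha^2$. Let $\Pi$ be the projection onto the row space of $J$. Differentiating $Y=J^\top\vartheta$ and $JY=\Delta$ in any direction gives

$$\partial Y=(\mathbb I-\Pi)(\partial J)^\top\vartheta-J^\top(JJ^\top)^{-1}(\partial J)Y .$$

Hence $\|DY\|\le2K_2\|\Delta\|/\alpha^2$, and its Frobenius norm is at most $\sqrt{Mr}$ times as large.

Write $z=a+\sigma\zeta$ with $\zeta$ standard Gaussian. Define $X(\zeta)=\chi(z)Y(z)/\sigma$, extended by zero. Then $X$ is Lipschitz, $\|X\|\le\mu$, and $\|DX\|_F\le\mu$ almost everywhere.

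**Its divergence is small.** Put $W=\langle X,\zeta\rangle-\operatorname{tr}DX$ and $t=1/(2\mu)$. The map $\zeta\mapsto\zeta-tX(\zeta)$ is a bi-Lipschitz bijection. By change of variables,

$$1=\mathbb E\Big[\det(\mathbb I-tDX)\exp\big(t\langle X,\zeta\rangle-t^2\|X\|^2/2\big)\Big].$$

For a matrix with $\|H\|\le1/2$, the power series of the logarithm gives $\log\det(\mathbb I-H)\ge-\operatorname{tr}H-\|H\|_F^2$. Therefore $\mathbb Ee^{tW}\le e^{3t^2\mu^2/2}\le3/2$. With $\epsilon_1=2\mu L$,

$$\mathbb E(W-\epsilon_1)_+\le t^{-1}e^{-t\epsilon_1}\,\mathbb Ee^{tW}\le2\epsilon_1e^{-L}. \tag{8}$$

**Interpolation.** Let $f$ be smooth with values in $[0,1]$, and put $\psi(u)=\mathbb E[\chi f(S+u\Delta)]$. Integration by parts and (8) give

$$\psi'(u)=\mathbb E\big\langle X,\nabla_\zeta[f(S+u\Delta)]\big\rangle=\mathbb E[Wf(S+u\Delta)]\le\epsilon_1\big(\psi(u)+\pi+2e^{-L}\big).$$

By Grönwall's inequality,

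$$\mathbb Ef(S+\Delta)\le\psi(1)+\pi\le e^{\epsilon_1}\big(\mathbb Ef(S)+\pi+2e^{-L}\big).$$

Approximating $\mathbf 1_O$ in $L^1$ of the sum of the two laws completes the proof. ∎

### B.4 Proof of Theorem 6.2

Fix a neighbor $\mathcal D'$ that differs at index $i^*$. Put $\delta_0=2^{-L/2}$. Call a quantity *small* if it is at most $\delta_0$ times a fixed polynomial in $m,n,N,T$. By (1), the final small error is at most $2^{-L/4}$. In part 2 it is negligible.

Put $\eta=2^{-w-L}$. Let $\tau=\eta$ in part 1 and $\tau=2^{-L}$ in part 2. In both cases (6) applies. We draw all sketches $z_i^t$ in advance and compare four mechanisms, which differ only in the sketches of spread records.

- $\mathcal M_0$ is the real mechanism.
- $\mathcal M_\eta$ adds independent noise $c_x\eta e$ to each such sketch.
- $\mathcal M_\tau$ adds $c_x\tau e$ instead.
- $\mathcal M_*$ draws each such sketch independently from $\nu_{x,\mathbf A}*\phi_{\sigma^2}$.

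**Step 1: good sketching matrices.** Call $\mathbf A$ *good* if the following hold:

- condition (4) holds for $\mathcal D$;
- for each record of $\mathcal D$ and $\mathcal D'$, the expectation in (2) given $\mathbf A$ is at most $\delta_0$;
- for each spread record of $\mathcal D$ and $\mathcal D'$, the distance in (6) is at most $\delta_0$.

By Markov's inequality, $\mathbf A$ is good except with small probability. It follows that $\mathcal M_\tau$ and $\mathcal M_*$, together with their sketches, are at small TV distance on either dataset.

Fix a good $\mathbf A$ and any $\|\mathbf B\|\le R$. Under $\mathcal M_*$, each sketch has norm at most $2Z$ except with probability $3\delta_0$.

For $\|\Theta\|_F=1$, the function $\|J_i(z)^\top\Theta\|^2$ is bounded by $K_1^2\le CL$ on the ball of radius $2Z$. It is also $CL$-Lipschitz there. Each of three operations therefore lowers its expectation by at most $CL\delta_0$: discarding the event $\|z\|>Z$, adding the noise $c_x\tau e$ while truncating at $2Z$, and passing to $\mathcal M_*$. Removing record $i^*$ costs at most $K_1^2$. So under $\mathcal M_*$,

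$$\sum_{i\ne i^*\text{ spread}}\mathbb E\big[J_iJ_i^\top\mathbf 1\{\|z_i\|\le2Z\}\big]\succeq\big(N\lambda-CNL\delta_0-K_1^2\big)\mathbb I\succeq\frac{N\lambda}2\,\mathbb I. \tag{9}$$

The last step uses $N\lambda\ge b\lambda\ge CL^4$.

**Step 2: the other records hide a shift.** In one step of $\mathcal M_*$, let $S^-$ be the gradient summed over the sampled records other than $i^*$. Let $M$ be the number of spread records among them. Apply Theorem A.3 to the matrices in (9), multiplied by their sampling indicators. Together with a scalar Chernoff bound, this shows that, except with small probability, $M\le2b$, all these sketches have norm at most $2Z$, and $\sum_i J_iJ_i^\top\succeq(b\lambda/4)\mathbb I$ over the $M$ records.

Condition on the batch, on the sketches of records that are not spread, and on the components drawn from the measures $\nu_{x,\mathbf A}$. When $M\le2b$, apply Lemma 6.1 with $\alpha=\sqrt{b\lambda}/4$. Then average over the conditioning, under which $\pi$ has small mean. For all $\|\Delta\|\le2Z$ and all $O$,

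$$\Pr[S^-+\Delta\in O]\le e^{\epsilon_1}\Pr[S^-\in O]+\text{small},\qquad \epsilon_1=CL^2\kappa\sqrt{r/b}\le1. \tag{10}$$

Here we used $\sigma^2=c/r$, $Z=C\sqrt L$ and $K_2\le C\rho\sqrt L$. Applying (10) to $-\Delta$ and $O-\Delta$ gives the reverse inequality.

**Step 3: $\mathcal M_*$ is private.** Let $P_0$ be the law of $S^-$, and put $q=b/N$. On either dataset, the law of the batch gradient is $(1-q)P_0+qP_1$, where $P_1$ adds the gradient of record $i^*$. That gradient is independent of $S^-$ and has norm at most $2Z$, except with small probability. By (10), up to small additive errors on each event,

$$e^{-q\epsilon_1}P_0\le(1-q+qe^{-\epsilon_1})P_0\le(1-q)P_0+qP_1\le(1-q+qe^{\epsilon_1})P_0\le e^{2q\epsilon_1}P_0 .$$

So every step is $(3q\epsilon_1,\text{small})$-DP for this pair of datasets, whatever the history. We have $q\sqrt{Tr/b}=\sqrt{rE/N}$. By Theorem A.4, $\mathcal M_*$ is $(\epsilon,\text{small})$-DP for this pair, given any good $\mathbf A$. The law of $\mathbf A$ is the same on both datasets, so this remains true when $\mathbf A$ is random and released.

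**Step 4: raising the noise from $\eta$ to $\tau$.** This step is needed only in part 2. We claim that the array $(\mathbf A,(z_i^t)_{i,t})$ under $\mathcal M_\eta$ is computationally indistinguishable from the array under $\mathcal M_\tau$.

Change one sketch at a time. For that sketch, fix the selected coordinates and the other mask bits as in (5). Given a challenge $(\mathbf V,y)$ from Lemma 5.2, rescale $\mathbf V$ to obtain the selected columns of $\mathbf A$, and sample the remaining columns. Use $z^{\rm rest}+c_xy$ as the sketch, and sample all other sketches from $\mathbf A$. The two kinds of challenge produce the two consecutive hybrids.

We may assume $\gamma<1$. Since $d\ge cm$, we have $r\log_2(1/\eta)\le d^{2-\gamma/2}$ for large $m$, so Lemma 5.2 applies. There are at most $NT$ hybrids, which proves the claim.

**Step 5: rounding absorbs the noise $\eta$.** Put $\eta'=2^{-w}\delta_0$. Let $O$ be the set of numbers within $2\eta'$ of a rounding boundary, that is, of $2^{-w}(\mathbb Z+\tfrac12)$. The translates $O+5j\eta'$ with $0\le j<\lfloor1/(5\delta_0)\rfloor$ are disjoint.

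Inequality (10) also holds for the full batch gradient, which is $S^-$ plus an independent term. Apply it to shifts of one entry by $5j\eta'$, and average over $j$. This shows that the entry lies in $O$ with small probability. Hence, under $\mathcal M_*$ and under $\mathcal M_\tau$, no entry of any gradient lies in $O$, except with small probability.

A polynomial-size circuit can run the training from the array of sketches and stop when an entry comes close to a boundary. It can be made to stop whenever the distance is at most $\eta'$, and never when all distances exceed $2\eta'$. If it does not stop, it computes the exact rounded gradients. By Step 4, or because $\eta=\tau$ in part 1, it rarely stops under $\mathcal M_\eta$: the probability is small in part 1 and negligible in part 2. In part 2, this also shows that the outputs of $\mathcal M_\eta$ and $\mathcal M_\tau$ are computationally indistinguishable.

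Finally, couple $\mathcal M_0$ and $\mathcal M_\eta$ with the same $\mathbf A$, masks and batches. Except with small probability, all real sketches have norm at most $Z$, and all noise vectors satisfy $\|e\|\le C\sqrt{r+L}$. As long as the iterates agree, the unrounded gradients then differ by at most $CNK_1\eta\sqrt{r+L}\le\eta'$. By induction on $t$, the outputs are identical unless the circuit stops.

Thus, on both datasets, $\mathcal M_0$ is at small TV distance from $\mathcal M_*$ in part 1, and is computationally indistinguishable from it in part 2. Since $\epsilon\le1$, Step 3 gives both conclusions. ∎

### B.5 Proof of Proposition 4.2

(a) By (3), for $\|\Theta\|_F=1$,

$$\|J_i(z)^\top\Theta-\Theta^\top\nabla\ell_i(0)\|\le2\rho\|z\|.$$

By (2), with probability at least $1-N2^{-L}$, all records satisfy $\mathbb E[\|z_i\|^2\mid\mathbf A]\le Z^2+1$. On this event, Minkowski's inequality bounds the square root of the quadratic form in (4) from below by $\sqrt{\lambda_0}-C\rho\sqrt L\ge\sqrt{\lambda_0}/2$.

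(b) We may take $\beta=1$. Put $t=y\mathbf Bz$ and $\psi(t)=(1+e^{-yh_0-t})^{-1}$. Equation (3) becomes

$$J^\top=-y(1-\psi(t))\big(\mathbb I-y\psi(t)\mathbf B^\top z^\top\big).$$

Let $g=|1-t\psi(t)|$. By the Sherman–Morrison formula, the least singular value of $J$ is at least $(1-\psi(t))\,g/(g+R\|z\|)$.

Since $r\ge L$, there is a constant $C_1$ with $\Pr[\|z\|>C_1]\le2^{-L}$. Apply Markov's inequality to this bound and to (6) with $\tau=2^{-L}$. With probability at least $1-2^{-L/2}$ over $\mathbf A$, every record has $\Pr[\|z\|>C_1\mid\mathbf A]\le1/4$ and distance at most $1/8$ in (6). Fix such an $\mathbf A$.

If $\|\mathbf B\|\le1/(2C_1)$, then $g\ge1/2$ whenever $\|z\|\le C_1$.

Otherwise, note that $t\psi(t)$ is nonpositive for $t\le0$ and has slope at least $\psi(0)\ge c$ for $t\ge0$. So $g\ge\min\{1,c|t-t^*|\}$, where $t^*$ is the unique solution of $t\psi(t)=1$. Under the comparison law in (6), $t$ has an independent Gaussian component with standard deviation $\sigma\|\mathbf B\|\ge c/\sqrt r$. The noise $c_x\tau e$ changes $t$ by at most $R2^{-L}$ in expectation. Hence $|t-t^*|\ge c/\sqrt r$ with probability at least $3/4$.

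In either case, the least singular value of $J$ is at least $c/\sqrt r$ with probability at least $1/2$. This gives (4) with $\lambda=c/r$. ∎

### B.6 Proof of Corollary 6.4

Fix the current weights. Since every $\mathbf B$ is zero, the masks affect neither $x_{il}$ nor $u_{il}$, and the gradient in layer $l$ is $\sum_{i\in\mathcal B}u_{il}z_{il}^\top$. Each layer is thus one step of the mechanism of Section 4 with linear losses $\langle u_{il},\cdot\rangle$. The layers share a batch and have independent sketches and masks.

Step 1 of Appendix B.4, and the eigenvalue bound in Step 2, apply to each layer. For the concatenated gradient, $JJ^\top$ is block diagonal with one block per layer. Apply Lemma 6.1 with one summand for each sampled pair of a record $i\ne i^*$ and a layer in which it is spread, with $K_2=0$ and $\|\Delta\|\le2Z\sqrt\Lambda$. This gives (10) with $\kappa=\sqrt{\Lambda/\lambda}$.

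Steps 3 and 5, used for a single step, show that the real step with its published sketches is $(3\epsilon_1b/N,\text{small})$-DP. Small quantities may now also be polynomial in $\Lambda$. This holds at all reachable weights, so Theorem A.4 completes the proof. ∎

### B.7 Proof of Theorem 7.1

**Parts 1 and 2.** Let $n=1$. Every record of $\mathcal D$ has input $x=(1,\dots,1)/\sqrt m$ and loss $\ell(h)=h$, so $\mathcal D$ is $1$-admissible. In $\mathcal D'$, one loss is replaced by $h/2$.

Put $\mathbf V=2^w\mathbf A/(2(1-p)\sqrt m)$. Its entries have standard deviation at least $2^w/(2m)$. At each step, the integer vector $y=2^w(\hat{\mathbf G}^t)^\top$ satisfies $\|y-\mathbf Vk\|_\infty\le1/2$, where $k\in\{0,\dots,2N\}^m$ is a weighted sum of the sampled masks.

On $\mathcal D$, all entries of $k$ are even. On $\mathcal D'$, some entry is odd whenever the new record is sampled with a nonzero mask. This happens at some step with probability at least $1-e^{-E}-2^{-m}$. It therefore suffices to recover every $k$, for all $\mathbf A$ outside a set of probability $2^{-m}$.

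For $H\ge1$, a union bound gives

$$\Pr\big[\exists\,v\in\mathbb Z^m\setminus\{0\}:\ \|v\|_\infty\le H,\ \|\mathbf Vv\|_\infty\le H\big]\le(3H)^m\big(2mH2^{-w}\big)^r. \tag{11}$$

For part 1, take $H=2N$. The bound is at most $2^{-m}$ when $rw\ge Cm\log(mN)$. Outside this event, $k$ is the only vector in $\{0,\dots,2N\}^m$ consistent with $y$.

For part 2, round $\mathbf V$ to an integer matrix $\tilde{\mathbf V}$, and consider the lattice $\{(v,\tilde{\mathbf V}v):v\in\mathbb Z^m\}$. The target $(0,y)$ is within $4Nm^{3/2}$ of $(k,\tilde{\mathbf V}k)$. Theorem A.5 returns a point $(k',\tilde{\mathbf V}k')$ such that $v=k-k'$ satisfies

$$\|v\|_\infty,\ \|\mathbf Vv\|_\infty\le H:=16Nm^2\,2^{m/2}.$$

Since $r\le\sqrt m$, the bound (11) is at most $2^{(1/2+o(1))m^2-rw}\le2^{-m}$. Outside this event, $k'=k$.

**Part 3.** Keep $N-1$ of the records of $\mathcal D$. The last record has an input $x^*\in\{\pm1/\sqrt m\}^m$ orthogonal to $x$. Its loss is $h$ in $\mathcal D$ and $-h$ in $\mathcal D'$. The attacker computes

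$$Y=\Big\langle\mathbf Ax^*,\ \sum_t(\hat{\mathbf G}^t)^\top-E(N-1)\mathbf Ax\Big\rangle .$$

Up to a rounding error of mean absolute value at most $1/8$, we have $Y=Y_0\pm\Delta$. Here $Y_0$ is the centered contribution of the common records, and $\Delta$ is the contribution of the last record. We have $\mathbb E\Delta=E$ and $\mathbb E\Delta^2\le CE^2$.

For $\tilde x=\xi\circ x/(1-p)$,

$$\mathbb E\langle\mathbf Ax^*,\mathbf A\tilde x\rangle^2=\Big(1+\frac1r\Big)\mathbb E\langle x^*,\tilde x\rangle^2+\frac{\mathbb E\|\tilde x\|^2}{r}\le\frac2m+\frac2r\le\frac4r .$$

Given $\mathbf A$, the terms of $Y_0$ are independent and centered. Hence $\mathbb EY_0^2\le4EN/r$.

Accept with probability $(1+\sin(Y/s))/2$, where $s=C(\sqrt{EN/r}+E)$. Using $|1-\cos t|\le|t|$, $|\sin t-t|\le t^2$ and Cauchy–Schwarz, the advantage is at least

$$\mathbb E\Big[\cos\frac{Y_0}s\,\sin\frac\Delta s\Big]-\frac1{8s}\ \ge\ \frac Es-\frac{\mathbb E|Y_0\Delta|+\mathbb E\Delta^2}{s^2}-\frac1{8s}\ \ge\ \frac E{2s}\ \ge\ c\min\Big\{1,\sqrt{\frac{rE}N}\Big\}.$$

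∎
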